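# Polynomial-Time Synthesis of Approximate Correlated Equilibria in Multiagent Concurrent Games with Automata Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium analysis with automata goals normally works in the product of the agents' automata, which is exponential in the number of agents. We show that the product can be avoided if the agents take private advice from a mediator. Consider any number of agents with DFA goals, playing on a finite stochastic arena with public states and actions and tabulated transitions. We construct an extensive-form correlated ε-equilibrium whose mediator spends, per round, expected time polynomial in the *sum* of the input sizes and in log(1/ε). There is no discounting and no bound on the horizon. The result extends to parity and mean-payoff automata, with the time in round $t$ also polynomial in $\log t$. We reduce the problem to one zero-sum game per agent, and then compute near-optimal strategies in these games, building on the value-approximation method of Asadi, Chatterjee, Ibsen-Jensen and Totzke.

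## 1 Introduction

A protocol for self-interested agents is useful only if no agent profits from leaving it. Iterated Boolean games [10] express this requirement for temporal goals, including goals to be completed in finite but unbounded time [11]. Rajasekaran and Vardi [19] isolated the strategic part of the problem by giving each agent a deterministic finite automaton (DFA) as its goal. They proved that it is PSPACE-complete to decide whether a pure Nash equilibrium with a prescribed set of winners exists.

Their algorithm handles deviations by solving one small game per agent. The equilibrium play, however, is found in the product of all the automata. They name strategy extraction, general arenas and other solution concepts as next steps. This suggests a basic question: *can stable behavior be synthesized while paying only for each agent separately?*

Nash equilibrium is an unlikely answer. Pure equilibria need not exist, and approximate mixed ones are PPAD-hard to find even in one-round win-lose games [5]. Constrained existence of mixed equilibria is undecidable [4].

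Correlated equilibria, in which a mediator privately recommends actions, are more promising. Solan and Vieille [22] proved that approximate ones exist in all finite stochastic games, and Mashiah-Yaakovi [15] treated Borel payoffs. Polynomial algorithms are known for compact one-shot games [14, 18] and explicit game trees [13]. For stochastic games, backward induction pays for every joint state and every round of the horizon, and stationary equilibria are PPAD-hard even with discounting [6].

Without discounting, two opposed players already cause difficulty, because good strategies may need doubly exponentially small probabilities [12]. Polynomial-time approximation of zero-sum *values* was obtained only in a December 2026 preprint [1], which makes no claim about computing strategies.

Our main result, Theorem 5.6, is a polynomial-time mediator for any number of agents, assuming public states and actions and tabulated transitions. For DFA goals, its expected time per round is polynomial in the sum of the sizes of the arena and the automata, and in $\log(1/\varepsilon)$. For parity and mean-payoff goals, the time in round $t$ is also polynomial in $\log t$. This includes every explicitly given finite multiplayer stochastic game with limit-average payoffs. To our knowledge, no such algorithm was known even when the joint state space is part of the input.

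The proof has two main steps. Section 3 turns near-optimal zero-sum strategies into an equilibrium. Following [22], we evaluate actions by zero-sum values and punish disobedience. The new ingredient is an *override game*, which makes recommendations worth obeying without letting numerical errors accumulate over an unbounded play. Sections 4 and 5 then compute the zero-sum strategies, using three results of [1].

## 2 Background

### 2.1 Concurrent Games with Automata Goals

**Definition 2.1 (Game).** A game $G$ has a set $\Omega$ of $k$ agents, finite action sets $\Sigma_i$, and joint actions $\Sigma=\prod_i\Sigma_i$. Its *arena* has a finite state set $S$, an initial state, and rational transition probabilities that depend on the state and the joint action. Agent $i$ has a deterministic automaton $A^i$ that reads the arena state and the joint action in each round. Its payoff $f_i\in[0,1]$ is of one of three kinds.

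1. *DFA:* $f_i$ is 1 if $A^i$ reaches an accepting state, and 0 otherwise. We make accepting states absorbing.
2. *Parity:* states carry priorities. The payoff is 1 if the least priority seen infinitely often is even, and 0 otherwise.
3. *Mean payoff:* states carry rational rewards in $[0,1]$, and $f_i$ is the lower limit of their averages.

Agents act simultaneously and observe all past actions and all states so far.

Transitions are *tabulated*. Each state of the arena or of an automaton lists the agents whose actions it reads, and has a table indexed by their joint actions (and by $S$, for automata). A state may list all agents. The size $|G|$ is the total length of these descriptions, including the action sets. The games of [19] have $|S|=1$. An explicit stochastic game is obtained by letting $A^i$ store the last reward of agent $i$.

**Definition 2.2 (Correlated ε-Equilibrium).** A *mediator* is a randomized procedure that observes the play and, in each round, privately recommends an action to each agent. It is a *correlated ε-equilibrium* if, when the others obey, no agent can raise its expected payoff by more than ε by any strategy based on the public history and its own recommendations.

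### 2.2 Threat Games

Let $Q^i$ be the product of $S$ with the states of $A^i$ alone. The *threat game* $G_i$ is the zero-sum game on $Q^i$ in which Max plays for agent $i$ and maximizes $f_i$. Min chooses the joint action of the other agents read at the current state. This game has polynomial size. Its payoff is unaffected by deleting a finite prefix of the play.

A *controller* for a player has a countable memory set and an initial memory. At state $q$ with memory $m$, it plays a mixed action $\xi(q,m)$. It draws its next memory independently, from a distribution that depends only on $(q,m)$.

**Definition 2.3 (η-Solution).** An *η-solution* of a zero-sum game is a rational function $u:Q\to[0,1]$ together with a controller for each player. From every state $q$ and every memory, Max's controller must guarantee expected payoff at least $u(q)-\eta$, and Min's at most $u(q)+\eta$. The opponent may see the entire past, including memories.

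### 2.3 Numbers and Algorithmic Tools

A *float* is an integer times a power of two, with the exponent in binary. A *sparse integer* is given as a list of signed powers of two, again with binary exponents. It is $(J,K)$-sparse if it has at most $K$ terms, with exponents in $[0,J]$. Sparse integers can be added, multiplied and compared in polynomial time.

As in [8], we represent mixed actions by floats, which we use as unnormalized weights. They can be sampled exactly in expected polynomial time. Scale the largest weight into $(1/2,1]$ by a power of two, choose an action uniformly, and accept it with probability equal to its weight, generating random bits only as needed. Repeat until an action is accepted.

**Fact 2.4** ([14, Theorem 4.5], building on [18]). *Suppose a one-shot game with rational payoffs has polynomially many players and actions, and expected payoffs under product distributions are computable in polynomial time. Then an exact rational correlated equilibrium with polynomial support is computable in deterministic polynomial time.*

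Next, consider a zero-sum game with $n$ states, rational transitions and rational state rewards $r\in[0,1]$. Let its payoff be $\sum_t2^{-M}(1-2^{-M})^tr(q_t)$, and let $w$ be its value vector. For $z\in\mathbb R^n$, let $R_q(z)$ be the matrix whose entry for an action pair at $q$ is
$$2^{-M}r(q)+(1-2^{-M})\,\mathbb E[z(q')]-z(q),$$
where $q'$ is the next state. Write $R^\pm=R\pm2^{-\kappa}|R|$, entrywise. Call $q$ a *peak* of a vector $y$ if $y(q)=\max y\ge0$.

**Fact 2.5** ([1, Lemma 4.1, Lemma 5.1, Theorem 2.5]).

1. *For $a\in\mathbb N$, put $\kappa=a+\lfloor\log_2(n+1)\rfloor+10$, $g=2^{-M-\kappa}$ and $\mu=2^{-M-a-4}$. There are vectors $\underline w\le w\le\overline w$, within $3\cdot2^{-a-3}$ of $w$, such that the entries of $\underline w/g$ and $\overline w/g$ are $(M+2\kappa,(n+1)\kappa+2)$-sparse. For all $z$, we have $\operatorname{val}R_q(z)^-\ge\mu$ at peaks of $\underline w-z$, and $\operatorname{val}R_q(z)^+\le-\mu$ at peaks of $z-\overline w$.*
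2. *Given a matrix $W$ of sparse integers and $\kappa$ in unary, one can compute in polynomial time a sign that is $+1$ if $\operatorname{val}W^-\ge1$ and $-1$ if $\operatorname{val}W^+\le-1$.*
3. *Given $n,J,K$ and an oracle $L:\mathbb Z^n\to\{\pm1\}^n$, one can compute a vector $y$ in time $\operatorname{poly}(n,K,\log J)$, with queries and output in sparse form, as follows. Suppose $\underline y,\overline y$ have $(J,K)$-sparse entries and, for all $z$, $L_q(z)$ is $+1$ at peaks of $\underline y-z$ and $-1$ at peaks of $z-\overline y$. Then $\underline y\le y\le\overline y$.*

Part 3 adapts a search method that [1] credits to OpenAI. The parameters in part 1 do not depend on the bit length of the transition probabilities.

## 3 Mediator Framework

Fix an η-solution of each threat game $G_i$, with function $u_i$ and Max controller $\xi_i$. A *configuration* lists the current state $q_i\in Q^i$ and the current memory $m_i$ of $\xi_i$ for every agent.

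Two simple mediators fail. Recommending the actions of $\xi_i$ secures each agent's value, but these actions may be poor replies to what the others do. Recommending an equilibrium of the one-shot game with payoffs $u_i$ gives good replies, but may postpone every goal forever. We treat the action drawn from $\xi_i$ as a default and charge a small fee for overriding it.

### 3.1 The Override Game

Fix a configuration and abbreviate $\xi_j=\xi_j(q_j,m_j)$. For $\alpha\in\Sigma$, let $U_i(\alpha)$ be the expectation of $u_i$ at the next state. Let $\tilde\xi_j$ be a dyadic distribution of polynomial bit length within total variation $\eta/k$ of $\xi_j$.

The *override game* has a player $(i,d)$ for every agent $i$ and every $d\in\Sigma_i$. This player chooses an action $\sigma_i(d)\in\Sigma_i$, so a pure profile is a tuple $\sigma$ of maps $\sigma_i:\Sigma_i\to\Sigma_i$. The payoff of $(i,d)$ is
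$$\mathbb E_{d_{-i}\sim\tilde\xi_{-i}}\,U_i\big(\sigma_i(d),\sigma_{-i}(d_{-i})\big)+5\eta\cdot[\sigma_i(d)=d],$$
where the $d_j$ are independent.

Fact 2.4 applies to this game. Under a product distribution on profiles, the arguments of $U_i$ are independent and have easily computed marginals. The expectation is then a sum over one table of $G_i$.

### 3.2 The Mediator

As long as everyone has obeyed, the mediator does the following in each round.

1. It computes a correlated equilibrium of the override game and draws $\sigma$ from it.
2. It draws defaults $d_i\sim\xi_i$, independently of each other and of $\sigma$.
3. It recommends $\alpha_i=\sigma_i(d_i)$ and updates the configuration.

After the first disobedience, say by agent $i$, it runs Min's controller for $G_i$ forever. Ties between disobeying agents are broken by index. Agent $i$, and any agent not read at the current state, is then recommended a fixed action.

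Call the event $\alpha_i\ne d_i$ an *override* for $i$.

**Lemma 3.1.** *For $c,c',d\in\Sigma_i$, whenever the conditioning event has positive probability,*
$$\mathbb E\big[U_i(c,\alpha_{-i})-U_i(c',\alpha_{-i})\ \big|\ d_i=d,\ \alpha_i=c\big]\ge-7\eta.$$
*If $c\ne d$ and $c'=d$, the left side is at least $3\eta$.*

*Proof.* The default $d_i$ is independent of $(\sigma,d_{-i})$. The conditioning therefore affects $(\sigma,d_{-i})$ only through the event $\sigma_i(d)=c$. Apply the equilibrium inequality of player $(i,d)$ for the switch from $c$ to $c'$. Replacing $\tilde\xi_{-i}$ by $\xi_{-i}$ changes each of its two expectations by at most $\eta$. So the left side is at least $5\eta([c'=d]-[c=d])-2\eta$. ∎

Let $x_i(q,m)$ be the infimum, over Min's strategies, of the payoff of Max's controller from $(q,m)$. Definition 2.3 gives $|x_i(q,m)-u_i(q)|\le\eta$. The function $x_i$ is used only in the analysis.

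**Lemma 3.2.** *If everyone obeys, then from every configuration agent $i$ has expected payoff at least $x_i(q_i,m_i)$.*

*Proof.* Let $X_i(\alpha)$ be the expectation of $x_i$ after the joint action $\alpha$, so that $|X_i-U_i|\le\eta$. The second part of Lemma 3.1 gives
$$\mathbb E X_i(\alpha)\ge\mathbb E X_i(d_i,\alpha_{-i})+\eta\Pr[\alpha_i\ne d_i].$$
Since $\alpha_{-i}$ is independent of $d_i$, Min could play $\alpha_{-i}$ against the controller and then continue almost optimally. The payoff ignores finite prefixes, so $\mathbb E X_i(d_i,\alpha_{-i})\ge x_i(q_i,m_i)$.

Thus $x_i$ is a submartingale in $[0,1]$ along the play, and the expected total number of overrides for $i$ is at most $1/\eta$. In particular, the probability $p_T$ of an override for $i$ in some round $t\ge T$ tends to 0.

Modify the process so that, from round $T$ on, $d_i$ is played in place of $\alpha_i$, without triggering punishment. From that round agent $i$ follows its controller. Given the past, the others' actions are independent of its current action, so they form a randomized strategy of Min. The expected payoff of the modified process is therefore at least the expectation of $x_i$ at round $T$, which is at least $x_i(q_i,m_i)$.

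The two processes can be coupled to differ with probability at most $p_T$. Let $T\to\infty$. ∎

**Theorem 3.3.** *Given η-solutions of all threat games, the mediator is a correlated $9\eta$-equilibrium.*

*Proof.* Fix a strategy of agent $i$, and let $T$ be the first round in which it disobeys. Couple its play with the obedient play up to and including the recommendations of round $T$. If $T=\infty$, the payoffs agree.

Otherwise, condition on $T=t$, on everything before round $t$, on the recommendation $\alpha_i=c$, and on the action $c'$ played instead. The agent's decision uses only the past, $c$ and its own coins. Hence $\alpha_{-i}$ has its law given the configuration and $\alpha_i=c$.

By Lemma 3.2, the obedient play yields at least $\mathbb E U_i(c,\alpha_{-i})-\eta$. Punishment holds the deviating play to at most $\mathbb E U_i(c',\alpha_{-i})+\eta$. Averaging Lemma 3.1 over $d$ shows that the gain is at most $9\eta$. Now average over the conditioning. ∎

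## 4 Algorithmic Framework

It remains to compute η-solutions. Fix an explicit zero-sum game of size $N$ with state set $Q$. Let $n$ bound both $|Q|$ and the number of actions of either player at a state.

A *stopping game* adds, for each state $q$, a float $\lambda(q)\in(0,1/2]$ and a rational $r(q)\in[0,1]$. At $q$ the play stops with probability $\lambda(q)$ and pays $r(q)$. Otherwise it moves on as usual. Write $\lambda_{\min}=\min_q\lambda(q)$. The expected number of rounds is at most $1/\lambda_{\min}$.

By Shapley [20], the value vector $w$ is the unique solution of the optimality equations, and both players have stationary strategies that are optimal from all states. A stationary strategy of Max has a *guarantee vector* $x\le w$. Against every action of Min it satisfies
$$x(q)\le\lambda(q)r(q)+(1-\lambda(q))\,\mathbb E[x(q')].\tag{1}$$
The strategy is *η-optimal* if $x\ge w-\eta$.

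### 4.1 Restricted Games

A *row* at $q$ is a nonzero vector of nonnegative weights on Max's actions. In a *restricted game*, Max's actions at each state are replaced by a given list of rows, each played as a mixed action.

**Lemma 4.1.** *The values of a restricted stopping game with float rows can be approximated within $2^{-a}$ in time polynomial in $a$ and the length of its description.*

*Proof.* Add absorbing states $\top$ and $\bot$. Replace stopping at $q$ by a move to $\top$ with probability $\lambda(q)r(q)$ and to $\bot$ with probability $\lambda(q)(1-r(q))$. Give reward 1 at $\top$ and 0 elsewhere. Discounting by $2^{-M}\le2^{-a-1}\lambda_{\min}$ changes the values by at most $2^{-a-1}$, and $M$ has polynomially many bits.

For each row $X$, the transition probabilities are sparse integers divided by a common positive sparse integer $D_X$. Take $\kappa,g,\mu$ from Fact 2.5(1) for this discounted game. Given a sparse query $z$, multiply row $X$ of $R_q(gz)$ by $D_X2^{2M+\kappa}$. The result $W$ is a matrix of sparse integers, and every multiplier is at least $1/\mu$.

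If $\operatorname{val}R_q(gz)^-\ge\mu$, divide Max's optimal probabilities by the multipliers and renormalize. This shows $\operatorname{val}W^-\ge1$. If $\operatorname{val}R_q(gz)^+\le-\mu$, Min's optimal mixed action shows $\operatorname{val}W^+\le-1$.

Fact 2.5(2) therefore supplies an oracle for Fact 2.5(3) that is consistent with $\underline w/g$ and $\overline w/g$. Repeated queries receive their earlier answers. We obtain $y$ with $\underline w\le gy\le\overline w$. Clipping $gy$ to $[0,1]$ and rounding to multiples of $2^{-a-3}$ gives total error at most $2^{-a}$. ∎

### 4.2 From Values to Strategies

We merge Max's actions two at a time until one row remains at each state. For $\rho$ a negative power of two, the *ρ-grid* consists of the floats $(1+j\rho)2^e$ with integers $e$ and $0\le j<1/\rho$. Consecutive grid points have ratio at most $1+\rho$.

**Theorem 4.2.** *In a stopping game, η-optimal stationary strategies with float weights can be computed for both players in time polynomial in the length of the description and in $\log(1/\eta)$.*

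*Proof.* By symmetry we treat Max. For a restricted game, let $\Phi$ be the sum of its values over all states. It equals the maximum of $\sum_qx(q)$ over the stationary strategies available in that game. Every guarantee vector satisfies $x\le w$. It therefore suffices to reach one row per state while losing at most $\eta$ in $\Phi$.

At a state $q$, let $X$ be the row accumulated so far, initially a unit vector, and suppose $1\le\|X\|_1\le2^B$. Let $Y$ be the unit vector of an action not yet merged. For $s\in[0,\infty]$, let $\Phi(s)$ be the sum of the values after replacing $X$ and $Y$ by the single row $X+sY$. Here $s=\infty$ means the row $Y$.

Every nonnegative combination of $X+s_0Y$ and $X+s_1Y$ is a multiple of $X+sY$ for some $s\in[s_0,s_1]$, and conversely. Hence the game with these two rows has value sum
$$\max_{s\in[s_0,s_1]}\Phi(s).\tag{2}$$
For float endpoints, Lemma 4.1 approximates (2). For $[0,\infty]$, it is the value sum before the merge.

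*Truncation.* Moving $s$ to the nearest point of $[2^{-H},2^{B+H}]$ changes the normalized row by at most $2^{-H}$ in total variation. By coupling, this changes $\Phi(s)$ by at most $n2^{-H}/\lambda_{\min}$.

*Rounding.* Changing $s$ by a factor of at most $1+\rho$ changes each coordinate of the normalized row by at most that factor. We claim that $\Phi(s)$ changes by at most $3n\rho$. This is a one-state version of the perturbation bound of [21].

Fix stationary strategies for both players. The payoff from $q$ is the expected payoff collected before returning to $q$, divided by the probability of stopping before returning. Both quantities are linear forms with nonnegative coefficients in Max's mixed action at $q$. Their ratio thus changes by a factor of at most $(1+\rho)^2$, hence by at most $3\rho$. The payoff from any other state changes by no more than the payoff from $q$. Taking max-min and summing proves the claim.

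*Search.* Bisect the ρ-grid in $[2^{-H},2^{B+H}]$, letting the two halves share their middle point. Approximate (2) on both halves within $\zeta$, and keep the better half. Each step loses at most $2\zeta$. After $O(\log((B+H)/\rho))$ steps two adjacent points remain, and we take either one as $s$.

There are at most $n^2$ merges. Choose $H$, $\rho$ and $\zeta$ so that truncation, rounding and search each lose at most $\eta/(3n^2)$ per merge. Each merge raises $B$ by at most $H+1$. Thus $\log H$, $\log(B+1)$, $\log(1/\rho)$ and $\log(1/\zeta)$ are all polynomially bounded. Every weight is a single float of polynomial length. ∎

## 5 Complexity and Algorithms

We now remove the stopping probabilities. Throughout, $\eta\le1/8$ is a power of two. Call a solution *efficient* if $u$ is computable in time $\operatorname{poly}(N,\log(1/\eta))$ and each controller, run from its initial memory, needs expected time $\operatorname{poly}(N,\log(1/\eta),\log(t+2))$ in round $t$.

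### 5.1 DFA Goals

**Lemma 5.1.** *For reaching an absorbing set $F$, a $4\eta$-solution with stationary controllers is computable in time $\operatorname{poly}(N,\log(1/\eta))$.*

*Proof.* Let $p_0$ be the least positive transition probability. Let $\theta_0$ be the largest power of two at most $\eta p_0/(n+1)$, and put $\theta_{j+1}=\theta_j^{2n+2}$. Consider the stopping game with $r=\mathbf 1_F$ and constant $\lambda=\theta_{n^2+1}$. This $\lambda$ is a float of polynomial length.

Compute $u$ within $\eta$ of its value $w$, and η-optimal strategies $\xi$ for Max and $\psi$ for Min. Stopping in $F$ requires reaching $F$. So without stopping, $\xi$ guarantees at least $w-\eta$.

The strategy $\psi$ contains at most $n^2$ probabilities. For some $j\le n^2$, none lies in $[\theta_{j+1},\theta_j)$. Write $\theta=\theta_j$. Delete the actions of probability below $\theta_{j+1}$ and renormalize, obtaining $\psi'$.

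Fix a pure stationary best reply to $\psi'$ in the game without stopping. All positive transitions of the resulting Markov chain have probability at least $p_0\theta\ge\theta^2$. The expected time spent outside $F$ in states that can reach $F$ is therefore at most $n\theta^{-2n}$. With $T=\theta^{-2n-1}$, the probability of reaching $F$ later than round $T$ is at most $n\theta\le\eta$.

Now restore $\psi$ and the stopping probability. This alters the first $T$ rounds with probability at most
$$T(n\theta_{j+1}+\lambda)\le(n+1)\theta\le\eta.$$
Since $\psi$ holds the stopping payoff to $w+\eta$, the strategy $\psi'$ holds the reaching probability to $w+3\eta\le u+4\eta$. ∎

### 5.2 Separated Stopping Probabilities

The other two objectives need stopping probabilities that decrease during play. Divide the states into classes $0,\dots,\ell$, with $\ell\le2n$, and fix $r$. Let $w(\lambda)$ be the value vector when class $p$ stops with probability $\lambda_p$. The next lemma is a variant of the bounds in [2, 17].

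**Lemma 5.2.** *One can compute in polynomial time an integer $C\ge2$ with the following property. Let $M\ge0$ and $a\ge1$ be integers. Fix $p$, and fix $\lambda_0,\dots,\lambda_{p-1}$ to be powers of two in $[2^{-M},1/2]$. Then each coordinate of $w(\lambda)$ varies by at most $2^{-a}$ on the region*
$$0<\lambda_p\le2^{-C(M+a)},\qquad0<\lambda_{j+1}\le\lambda_j^C\quad(p\le j<\ell).$$

*Proof.* Fix a state $q$. The relation $z=w(\lambda)(q)$ is defined by an existential formula over the reals of polynomial size and degree 3. The formula guesses the values and optimal mixed actions and checks the optimality inequalities.

Eliminating one block of quantifiers costs a single exponential [3, Theorem 14.16]. So the relation is a Boolean combination of sign conditions on at most $D$ integer polynomials, each of total degree and coefficient bit length at most $D$. Here $D=2^{N^c}\ge\ell+2$ for an absolute constant $c$. Put $C=5D^2$.

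For each $\lambda$, exactly one $z$ satisfies the relation. Hence one of the polynomials vanishes at $(\lambda,z)$ without vanishing identically in $z$.

Substitute the fixed coordinates into each polynomial, multiply by $2^{DM}$, and discard zero polynomials. Each remaining polynomial has the form $\sum_e\lambda^eP_e(z)$, where $e=(e_p,\dots,e_\ell)$. Its coefficients are integers whose absolute values sum to at most $\Lambda=2^{DM+2D^2}$.

Among the $e$ with $P_e\ne0$, let $e^*$ be least, comparing the last coordinate first. For another such $e$, let $j$ be the last coordinate where it differs from $e^*$. If $j=p$, then $\lambda^{e-e^*}\le\lambda_p$. If $j>p$, then on the region
$$\lambda^{e-e^*}\le\lambda_j\lambda_{j-1}^{-D}\le\lambda_{j-1}^{C-D}\le\lambda_p.$$
A zero with $z\in[0,1]$ therefore satisfies $|P_{e^*}(z)|\le\Lambda\lambda_p<1$. Since $P_{e^*}$ is a nonzero integer polynomial, $z$ lies within $(\Lambda\lambda_p)^{1/D}$ of one of its complex roots.

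These roots number at most $D^2$ in total, and they do not depend on the point of the region. The region is connected and $w$ is continuous, so its image is an interval. The length of this interval is at most
$$2D^2\cdot2^{M+2D-5D(M+a)}\le2^{-a}.\qquad∎$$

### 5.3 Parity Goals

Take the classes to be the priorities, renumbered to be at most $2n$. Let $r$ be 1 at even priorities and 0 at odd ones. The link between parity and such nested discounting is due to [7, 9].

Let $a$ be least with $(\ell+1)2^{-a}\le\eta$. Max's memory is a vector $\nu\in\mathbb N^{\ell+1}$, initially zero. It determines
$$M_{-1}=0,\qquad M_p=C(M_{p-1}+a+\nu_p),\qquad\lambda_p=2^{-M_p}.$$
Let $w_\nu$ be the corresponding value vector, and let $u$ be within $\eta$ of $w_0$.

With memory $\nu$, Max plays the stationary strategy given by Theorem 4.2 with accuracy $\eta/(\nu_\ell+1)^2$. Let $x_\nu$ be its guarantee vector. In a round at even priority $p$, a *tick* occurs with probability $\lambda_p2^{a+\nu_p}\le1$. A tick adds one to each of $\nu_p,\dots,\nu_\ell$. Min's controller is symmetric, with ticks at odd priorities.

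**Lemma 5.3.** *These controllers form an efficient $8\eta$-solution of the parity game.*

*Proof.* For the analysis, *mark* each round at an odd priority $p$ with probability $\lambda_p$, using coins unseen by the players. Let $Z_t$ be $x_\nu(q_t)$ if no earlier round is marked, and 0 otherwise.

At an odd priority, (1) says that $Z_t$ does not decrease in expectation. At an even priority $p$, (1) gives $\mathbb E x_\nu(q')\ge x_\nu(q)-\lambda_p$.

A tick at $p$ leaves $\lambda_0,\dots,\lambda_{p-1}$ unchanged. By Lemma 5.2, the new memory $\nu'$ satisfies
$$x_{\nu'}\ge x_\nu-2^{-a-\nu_p}-\eta/(\nu_\ell+2)^2.$$
The expected decrease of $Z_t$ in this round is thus at most the probability of a tick times
$$2\cdot2^{-a-\nu_p}+\eta/(\nu_\ell+2)^2.$$
Along any play, the ticks at $p$ have distinct values of $\nu_p$, and all ticks have distinct values of $\nu_\ell$. These charges therefore sum to at most $4(\ell+1)2^{-a}+\eta\le5\eta$.

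Hence, from $(q,\nu)$, no round is ever marked with probability at least
$$x_\nu(q)-5\eta\ge w_\nu(q)-6\eta\ge u(q)-8\eta.$$
The last step uses Lemma 5.2 with $p=M=0$.

Suppose the least priority $p$ seen infinitely often is odd. Then $\nu_0,\dots,\nu_p$, and hence $\lambda_p$, are eventually constant. Given such a play, some round is marked almost surely. So Max wins almost every unmarked play. The argument for Min is symmetric.

In round $t$ the counters are at most $t$. The floats $\lambda_p$ and the required accuracy thus have length polynomial in $N$, $\log(1/\eta)$ and $\log(t+2)$. ∎

### 5.4 Mean-Payoff Goals

We adapt the strategy of Mertens and Neyman [16] so that it tolerates approximate discounted strategies. Use a single class, and let $r$ be the reward.

Put $K=C/\eta$, and let $a$ be least with $2^{-a}\le\eta^2/(16K)$. Let $\lambda_0>\lambda_1>\cdots$ now list the η-grid downward from $2^{-Ca}$. Define
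$$\gamma_j=2^{-a-\lfloor j/K\rfloor},\qquad\Delta_j=8\gamma_j/\eta,\qquad h_j=\Delta_j/\lambda_j.$$
These choices give
$$\lambda_j\le\gamma_j^C,\qquad\lambda_j\le(1+\eta)\lambda_{j+1},\qquad\sum_j\Delta_j\le\eta,\qquad h_j\ge8/\gamma_j\ge\eta^{-2}.$$

Let $u$ be within $\eta$ of $w(\lambda_0)$. At *level* $j$, Max plays a $\gamma_j$-optimal strategy for stopping probability $\lambda_j$, with guarantee vector $x_j$. By Lemma 5.2,
$$\|x_j-x_{j+1}\|_\infty\le2\gamma_j,\qquad\|x_j-u\|_\infty\le2\eta.$$

The memory is a level $j$ and a balance $b$, both initially 0. At state $q$, add $y=r(q)-u(q)+5\eta\in[-1,2]$ to $b$. Then apply whichever of the following resets is enabled.

1. If $\lambda_jb\ge\Delta_j$, go to $(j+1,0)$.
2. If $j>0$ and $\lambda_jb\le-\Delta_{j-1}$, go to $(j-1,0)$.
3. If $j=0$ and $b<0$, go to $(0,0)$.

The memory set consists of the pairs with rational $b$ at which no reset is enabled. Min's controller is symmetric, using $1-r$ and $1-u$.

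**Lemma 5.4.** *These controllers form an efficient $12\eta$-solution of the mean-payoff game.*

*Proof.* Consider the potential
$$V=x_j(q)+\sum_{i<j}\Delta_i+\lambda_j\big(b-\eta|b|/2\big).$$
At the start of each round, $|V-u(q)|\le3\eta$. By (1),
$$\mathbb E x_j(q')-x_j(q)\ge\lambda_j(x_j(q)-r(q))-2\lambda_j^2.$$
Before any reset, the expected increase of $V$ is therefore at least
$$\lambda_j\big(x_j(q)-r(q)-2\lambda_j+y-\eta\big)\ge\eta\lambda_j.$$
Resets do not decrease $V$. The first changes it by at least $\eta\Delta_j/2-2\lambda_j-2\gamma_j\ge0$. The second changes it by at least $\eta\Delta_{j-1}/2-2\gamma_{j-1}\ge0$. The third removes a negative term.

Thus $V_t$ is a bounded submartingale. It converges almost surely to some $V_\infty$ with $\mathbb E V_\infty\ge u(q_0)-3\eta$. Also $\mathbb E\sum_t\lambda_{j_t}<\infty$, so almost surely only finitely many rounds are spent at level 0.

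To account for the rewards, put
$$\Psi=\sum_{i<j}h_i+b+\eta\max(-b,0).$$
Adding $y$ to the balance increases $\Psi$ by at most $y+\eta$. The first reset does not increase $\Psi$.

For $j>0$, even just before a reset, we have $b\ge-(1+\eta)h_{j-1}-1$. Since $\eta^2h_{j-1}\ge1$, this gives $(1-\eta)b\ge-h_{j-1}$. Hence the second reset does not increase $\Psi$, and $\Psi\ge0$ at the start of every round. The third reset adds at most 1 and occurs finitely often.

It follows that the lower limit of the averages of $y$ is at least $-\eta$ almost surely. Since $r=y+u-5\eta$, the mean payoff is at least $V_\infty-9\eta$. Its expectation is at least $u(q_0)-12\eta$.

The symmetric argument bounds the expected upper limit of the average reward by $u(q_0)+12\eta$ under Min's controller.

Reaching a level $j\ge1$ takes at least $h_{j-1}/2\ge1/\gamma_j$ rounds. So in round $t$ the accuracy $\gamma_j$ needs at most $a+\log_2(t+2)$ bits. The balance and the float $\lambda_j$ also have polynomial length, and Theorem 4.2 applies. ∎

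### 5.5 Complexity

Rescaling $\eta$ in Lemmas 5.1, 5.3 and 5.4 gives the following.

**Theorem 5.5.** *Every explicitly given zero-sum concurrent stochastic game with rational data and a reachability, parity or mean-payoff objective has an efficient η-solution, produced by one algorithm. For reachability, both controllers are stationary and computable in polynomial time.*

**Theorem 5.6.** *There is an algorithm that takes a rational $\varepsilon\in(0,1)$ and a game $G$ as in Definition 2.1, with tabulated transitions and any number of agents, and implements a correlated ε-equilibrium of $G$.*

1. *If all goals are DFAs, each round takes expected time polynomial in $|G|$ and $\log(1/\varepsilon)$. Besides precomputed tables, the mediator stores only the current states and the name of the first agent to disobey.*
2. *For any mixture of DFA, parity and mean-payoff goals, round $t$ takes expected time polynomial in $|G|$, $\log(1/\varepsilon)$ and $\log(t+2)$.*

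*Proof.* Let $\eta$ be the largest power of two at most $\varepsilon/9$. Apply Theorem 5.5 to each of the $k$ threat games, and use the mediator of Theorem 3.3. In each round it evaluates at most $k$ controllers, rounds their mixed actions, solves at most one override game, and samples. Each step meets the stated bound. For DFA goals the controllers have no memory and are computed once. ∎

The theorem does not let a planner prescribe the winners. In the PSPACE-hard instances of [19], either some pure equilibrium satisfies every goal, or no play does. So it remains PSPACE-hard to decide whether some correlated ε-equilibrium satisfies all DFA goals almost surely.

## 6 Concluding Remarks

Theorem 5.6 shows that, under perfect monitoring, an approximate correlated equilibrium can be run in polynomial time per round without building the product of the goals.

**Strategic and Temporal Reasoning.** Once each goal has been translated into a tabulated deterministic automaton, the remaining strategic work is polynomial. All reasoning about the future takes place in the individual threat games. The agents are coupled only through a one-shot game at the current configuration.

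**Future Work.** The mediator is trusted, and, as in [19], its punishments need not be optimal for the agents who carry them out. Can credible punishments be obtained at polynomial cost? Our bounds also concern the work per round, while the number of rounds needed to meet a goal may be doubly exponential. It would be useful to identify games in which that number is small as well.

## References

1. A. Asadi, K. Chatterjee, R. Ibsen-Jensen, P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
2. A. Asadi, K. Chatterjee, R. Saona, J. Svoboda. Concurrent stochastic games with stateful-discounted and parity objectives: complexity and algorithms. FSTTCS 2024.
3. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
4. P. Bouyer, N. Markey, D. Stan. Mixed Nash equilibria in concurrent terminal-reward games. FSTTCS 2014.
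5. X. Chen, S.-H. Teng, P. Valiant. The approximation complexity of win-lose games. SODA 2007.
6. C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. COLT 2023.
7. L. de Alfaro, T. Henzinger, R. Majumdar. Discounting the future in systems theory. ICALP 2003.
8. S. Frederiksen, P. Miltersen. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. ISAAC 2013.
9. H. Gimbert, W. Zielonka. Discounting infinite games but how and why? *ENTCS*, 2005.
10. J. Gutierrez, P. Harrenstein, M. Wooldridge. Iterated Boolean games. *Information and Computation*, 2015.
11. J. Gutierrez, G. Perelli, M. Wooldridge. Iterated games with LDL goals over finite traces. AAMAS 2017.
12. K. Hansen, M. Koucký, P. Miltersen. Winning concurrent reachability games requires doubly-exponential patience. LICS 2009.
13. W. Huang, B. von Stengel. Computing an extensive-form correlated equilibrium in polynomial time. WINE 2008.
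14. A. Jiang, K. Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. *Games and Economic Behavior*, 2015. Numbering as in arXiv:1011.0253.
15. A. Mashiah-Yaakovi. Correlated equilibria in stochastic games with Borel measurable payoffs. *Dynamic Games and Applications*, 2015.
16. J.-F. Mertens, A. Neyman. Stochastic games. *International Journal of Game Theory*, 1981.
17. M. Oliu-Barton. New algorithms for solving zero-sum stochastic games. *Mathematics of Operations Research*, 2021.
18. C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. *JACM*, 2008.
19. S. Rajasekaran, M. Vardi. Nash equilibria in finite-horizon multiagent concurrent games. AAMAS 2021.
20. L. Shapley. Stochastic games. *PNAS*, 1953.
21. E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 2003.
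22. E. Solan, N. Vieille. Correlated equilibrium in stochastic games. *Games and Economic Behavior*, 2002.
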